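# The regularized Newton-step is as hard as Hessian accumulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Newton-step is a single vector, and one may hope to find it without forming the matrix behind it. We show that this gains almost nothing, for any analytic objective, once the algorithm must accept an arbitrary quadratic regularizer. An algorithm that computes the step in $s$ flops can be converted into one that approximates the entire $N\times N$ Hessian, to any accuracy, in $sN^{o(1)}$ flops. If only multiplications are counted, the overhead is $O(\log N)$. When the regularizer is confined to the $m$ bags, of size $\tau$, of a tree-decomposition of the computational graph, the algorithm instead yields the determinant of the Hessian and every bag's block of its inverse, with overhead $\tau^{o(1)}\log 2m$. In particular, the Riccati recursion is nearly optimal even for a single control input.

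## 1. Introduction

The gradient of a function costs a constant number of function evaluations (Baur & Strassen, 1983), and so does a Hessian-vector product (Pearlmutter, 1994). Accumulating the Hessian takes up to $N$ such products. Since the Newton-step has only $N$ entries, it has long been asked whether accumulation can be bypassed (Griewank, 1990; Pearlmutter & Siskind, 2024).

The global Hessian can indeed be avoided in optimal control (Pantoja, 1988; Christianson, 1999) and in narrow networks (Rahimi, 2026). Srinivasan & Todorov (2021) treat general computational graphs and obtain the step in $O(m\tau^3)$ flops from a tree-decomposition. Fast matrix multiplication lowers the exponent of the factorization (Solomonik, 2025). These methods still form dense second-order blocks on every bag. Srinivasan and Todorov regard their complexity as optimal in a sense, but prove no lower bound, and they note that the factorization contains redundant work. This leaves open whether the blocks are needed at all.

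Algebraic complexity offers two relevant tools, both concerning multiples of a polynomial. First, every nonzero multiple of the determinant is as hard as matrix multiplication (Andrews, 2022, building on Andrews & Forbes, 2022; see also Bürgisser et al., 1991). That bound does not see the objective, whose Hessian may cost far more than a matrix product. Second, a factor can be approximated from any of its multiples (Bürgisser, 2004, extending work of Kaltofen and Lickteig). The overhead is polynomial in the degree, which here is worse than taking $N$ Hessian-vector products.

In this paper, we give a reduction whose overhead is logarithmic and independent of the degree. It applies to each objective separately, and shows that any algorithm for the step can be made to deliver the blocks. The main idea is to differentiate the algorithm's own denominators near matrices with a large kernel, doubling the dimension of that kernel in each round.

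## 2. Problem setup

### 2.1 Computational graph

We use the setting of Srinivasan & Todorov (2021). Each vertex $v$ of a directed acyclic graph carries a state $X_v\in\mathbb R^{n_v}$, with $n_v\ge0$. The states of the parentless vertices form the input $x\in\mathbb R^N$, and

$$f(x)=\sum_v \ell_v(X_v,X_{\mathrm{pa}(v)}),\qquad X_v\leftarrow\Phi_v(X_{\mathrm{pa}(v)}).$$

The functions $\ell_v,\Phi_v$ are real-analytic and may be arbitrarily expensive. They may depend on data $\theta$, and $z=(x,\theta)$ ranges over a connected open set $U$. Let $y\in\mathbb R^n$ list all the states, inputs first, and put

$$Z=\partial y/\partial x,\qquad g=\nabla_x f,\qquad H=\nabla^2_xf.$$

Fix a tree-decomposition. This is a tree of $m$ bags of vertices such that each set $\{v\}\cup\mathrm{pa}(v)$ lies in a bag, and the bags containing any given vertex form a subtree. We identify a bag with its scalar coordinates, of which there are at most $\tau$. Let $\Pi$ be the set of ordered pairs of coordinates that share a bag.

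Let $W$ be symmetric and supported on $\Pi$, and let $b\in\mathbb R^N$. Add to $f$ the regularizer $\frac12(y-\bar y)^{\mathsf T}W(y-\bar y)+b^{\mathsf T}x$, centred at the current state $\bar y$. The tree-decomposition remains valid, and the Newton-step becomes

$$d=-M^{-1}(g+b),\qquad M=H+Z^{\mathsf T}WZ.\tag{1}$$

The inverse Hessian, expressed in the states, is $\Sigma=ZM^{-1}Z^{\mathsf T}$.

NOTATION. We write $\lg k=\log_2 2k$, and $\omega$ for the exponent of matrix multiplication. Implied constants are absolute, and $\tau^{o(1)}$ means $O_\eta(\tau^\eta)$ for every $\eta>0$.

### 2.2 Cost

Algorithms receive a *tape* $a(z)$ free of charge. It can be any finite list of analytic functions of $z$, such as $z$ itself, the values of transcendental calls, or the results of preprocessing.

A *solver* is a finite computation tree with real constants, the operations $+,-,\times,\div$, and sign tests. On input $(a(z),W,b)$ it must return (1) on some set of $(z,W,b)$ of positive measure. It may therefore pivot, be tailored to $f$, or assume that $W$ is positive definite.

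Cost is measured either in *flops* or in *multiplications*. The second measure includes divisions, and makes linear operations with constant coefficients free. In both, we charge a solver at least $|\Pi|$ for reading $W$.

A quantity is *approximated at cost $t$* if a straight-line program of cost $t$ on $(a,W)$, with constants depending on a parameter $\varepsilon$, converges to it as $\varepsilon\to0$, outside a proper analytic subset of the inputs. As with a finite difference in exact arithmetic, the cost does not grow with the accuracy. This is approximative, or border, complexity. Appendix A.1 gives its algebraic form.

### 2.3 Motivation

Take a graph with one vertex, so that $M=H+W$ with $W$ dense. An example is fitting $N$ parameters of an expensive simulation under an arbitrary Gaussian prior. Each call to a solver returns $N$ numbers, so a few calls cannot reveal $H$. We must look inside the solver.

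The step has a pole on $\det M=0$, so the solver's denominators contain a polynomial $P(W)$ divisible by $\det M$. If $P$ were $\det M$ itself, one reverse sweep would give $\nabla\log P=M^{-1}$. In general an unknown cofactor spoils this gradient.

The cofactor turns out to be harmless near a generic matrix with a $k$-dimensional kernel. There, the derivatives of $P$ solve $k$ linear systems at once. Reaching such a matrix requires a $k\times k$ Schur complement of $M$, and the $k$ solutions supply the Schur complement of twice the size.

## 3. Accumulation from the Newton-step

Our main result holds for every computational graph, tree-decomposition and tape.

**Theorem 1 (Accumulation).** *Suppose that (1) has a solver of cost $s$. Then the following can be approximated, all together, at cost $O((s+\kappa)\lg\tau\,\lg m)$:*

1. *the determinant $\det M$;*
2. *the entries $\Sigma_{ij}$ for all $(i,j)\in\Pi$;*
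3. *the gradient $g$, and the entries $H_{ij}$ for all pairs of inputs $(i,j)\in\Pi$.*

*For multiplications one may take $\kappa=0$. For flops, $\kappa\le\tau^{o(1)}\min(s,\,N\tau^{\omega-1})$.*

*Proof.* See Appendix A.

Algorithm 1 outlines the reduction for a single bag with $Z=I$. The matrix $M$ is split after its first $k$ coordinates as $\begin{bmatrix}A&B\\B^{\mathsf T}&C\end{bmatrix}$, and $S=A-BC^{-1}B^{\mathsf T}$.

> **Algorithm 1: Hessian from a solver**
>
> 1. From the solver's denominators, build a multiple $P(W)$ of $\det M$.
> 2. Set $k=1$, and obtain $S=1/(M^{-1})_{11}$ from the solver.
> 3. While $k<N$:
>    - In a copy of $W$, subtract $S$ from the leading block. This gives $M$ a $k$-dimensional kernel.
>    - Differentiate $P$ at a first-order perturbation of this point to obtain $C^{-1}B^{\mathsf T}$, by (4).
>    - Differentiate $P$ at a second-order perturbation to obtain up to $k$ rows of $C^{-1}$, by (5).
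>    - Set $k\leftarrow\min(2k,N)$ and assemble the new $S$, by (6).
> 4. Return $H=S-W$.

Only $P$ is differentiated, never the earlier rounds, so the costs of the rounds add. On a general graph we send the weights of the separators to infinity. This splits the problem into independent pieces, and Algorithm 1 then handles one bag from every piece with the same evaluations of $P$. Nested dissection (George, 1973) needs $\lg m$ such passes.

### 3.1 Inexact steps

For a single bag, exactness can be dropped if the algorithm works up to the boundary of positive definiteness. Even testing the second-order optimality condition suffices.

**Theorem 2 (Inexact steps).** *Let $M=H+W$ with $W$ dense, and fix $0\le\eta<1$. Let $\Omega$ be an open set of pairs $(z,W)$ containing a point where $M$ is positive semidefinite and singular. Suppose that a computation tree of cost $s\ge N^2$ does one of the following on $\Omega$:*

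1. *it decides whether $M\succ0$;*
2. *for every $b$, whenever $M\succ0$, it returns $d$ with $\|Md+g+b\|\le\eta\|g+b\|$.*

*Then $H$ can be approximated at cost $O((s+\kappa)\lg N+h)$. Here $h$ is the cost of one Hessian-vector product from the tape, and $\kappa$ is as in Theorem 1 with $\tau=N$.*

*Proof.* See Appendix B.

The theorem does not cover iterative methods whose guarantee assumes a bound on the condition number, or assumes $H\succ0$ and $W\succeq0$.

## 4. Special cases

### 4.1 Dense and partially separable objectives

Suppose that every non-input state is empty. Then $f$ is a sum of arbitrary functions of the bags, $Z=I$, and $H$ is supported on $\Pi$. With one bag this covers every analytic function.

**Corollary 1.** *For such an objective, any solver of $s$ flops can be replaced by a program that first accumulates $g$ and $H$ and then solves the explicit linear system. This program approximates the step in $s\,\tau^{o(1)}\lg m$ flops.*

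*Proof.* Theorem 1 gives $g$ and $H$. Freezing $z$ at a generic value in the solver's straight-line path (Appendix A.4), and shifting $W$ and $b$, gives a program for explicit systems with pattern $\Pi$. Compose the two by Lemma 1. ∎

Theorem 1 has content even for $f=0$. For every chordal sparsity pattern, one linear solve is as hard as the determinant and all entries of the inverse on the pattern, up to the stated overhead. Equivalently, in every decomposable Gaussian model, the mean is as hard as all the clique covariances.

### 4.2 Optimal control

Let $y_{t+1}\leftarrow\Phi_t(y_t,u_t)$ for $0\le t<T$, with states $y_t\in\mathbb R^k$, fixed $y_0$, and inputs $u_t$. The bags are $\{y_t,u_t,y_{t+1}\}$.

The proof of Theorem 1 needs only the diagonal of $W$ and its blocks on certain sets $I_c$, each a maximal independent set of coordinates in a bag. Since $(y_t,u_t)$ determines $y_{t+1}$, these sets can be chosen within $(y_t,u_t)$. The solver therefore need only accept ordinary stage weights and a terminal weight.

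FEEDBACK. The Riccati recursion writes the quadratic model as a sum of quadratic forms in $\delta u_t-K_t\delta y_t$, where $K_t$ are the feedback gains. Hence $\Sigma_{u_ty_t}=K_t\Sigma_{y_ty_t}$. For any dynamics, a solver for the open-loop step thus yields blocks that determine every gain on the reachable states.

**Corollary 2.** *Let $y_{t+1}\leftarrow A_ty_t+B_tu_t$ with scalar $u_t$, let $f=\frac12\sum u_t^2$, and let the tape be $(A_t,B_t,u_t)_t$. If $k\ge3$ and $T\ge2k$, every solver takes $\Omega\big(Tk^\omega/(\lg k\,\lg T)\big)$ flops.*

The Riccati recursion takes $Tk^{\omega+o(1)}$ flops, so it is nearly optimal.

*Proof.* At $W=0$ we have $M=I$. The blocks $G_t=\Sigma_{y_ty_t}$ then satisfy $G_0=0$ and $G_{t+1}=A_tG_tA_t^{\mathsf T}+B_tB_t^{\mathsf T}$. By Theorem 1 and Lemma 1(d), any specialization of them can be approximated with $O(s\lg k\lg T)$ multiplications.

For the first $k$ steps let $A_t$ be the shift matrix and $B_t=e_1$, so that $G_k=I$. Thereafter put $B_t=0$, and let $A_t$ alternate between

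$$\begin{bmatrix}I&0&0\\X&I&0\\Y&0&I\end{bmatrix}\quad\text{and its inverse}\quad\begin{bmatrix}I&0&0\\-X&I&0\\-Y&0&I\end{bmatrix},$$

padded with an identity block. Use fresh matrices $X,Y$ of size $\lfloor k/3\rfloor$ in each pair of steps. The first step of a pair puts $XY^{\mathsf T}$ into $G_t$, and the second restores $G_t=I$. We obtain $\lfloor(T-k)/2\rfloor$ independent matrix products, and (2) in Appendix A.2 gives the bound. ∎

## 5. Discussion

Tree-decomposition methods can avoid the global Hessian because their regularizers are local. The dense blocks they do form are available, at nearly the same cost, from any solver for the same problem. With a dense regularizer, that includes the whole Hessian.

The reduction is a statement about exact arithmetic, and the programs it produces are approximative and not numerically stable. The model excludes square roots of quantities that depend on $W$. It remains open whether the limits or the logarithms can be removed, and what follows when the solver accepts only diagonal damping.

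## A. Accumulation

This appendix proves Theorem 1. We first record rules for approximative programs and the properties of multiples of the determinant that we need. We then prove the doubling lemma and apply it along the tree. Statements hold for both cost measures unless one is named.

### A.1 Approximative programs

Let $K\supseteq\mathbb C$ be a field, and let $u,v$ be finite tuples in $K$. Define $L(v\mid u)$ as the least cost of a straight-line program that has inputs $u$ and constants in $\mathbb C(\varepsilon)$, never divides by zero in $K(\varepsilon)$, and outputs $v+O(\varepsilon)$.

Our base field $F$ is the fraction field of the complex-valued analytic functions on $U$. A bound on $L$ over $F(W)$ gives an approximation in the sense of Section 2.2. Indeed, the program can be evaluated wherever finitely many nonzero analytic functions do not vanish, and complex arithmetic costs a constant factor more than real arithmetic.

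The following rules are standard; compare Bürgisser (2004, Lemma 2.3).

**Lemma 1.** *Let $u$ be a tuple in $K$, and let $\delta$ and $Y=(Y_1,\dots,Y_l)$ be indeterminates over $K$.*

- *(a) Composition. For tuples $v,w$ in $K$, $L(v,w\mid u)\le L(v\mid u)+L(w\mid u,v)$.*
- *(b) Limits. If $v=v_0+O(\delta)$ in $K(\delta)$, then $L(v_0\mid u)\le L(v\mid u)$, even when elements of $\mathbb C(\delta)$ are allowed as constants on the right.*
- *(c) Gradients. For $v\in K(Y)$, $L(\nabla_Yv\mid u,Y)=O(1+L(v\mid u,Y))$.*
- *(d) Substitution. If a tuple $v$ in $K(Y)$ is regular at a point $h$ over an extension of $K$, then $L(v(h)\mid u,h)\le L(v\mid u,Y)+l$.*

*Proof.* (a) Run the first program with $\varepsilon^r$ in place of $\varepsilon$. Field operations are $\varepsilon$-adically continuous, so for large $r$ the second program stays executable and its outputs change by $O(\varepsilon)$.

(b) Write each nonzero gate value and output error as $\varepsilon^j\alpha/\beta$, with $\alpha,\beta\in K[\delta,\varepsilon]$ not divisible by $\varepsilon$. For the errors, $j\ge1$. Substitute $\varepsilon=\delta^r$. For large $r$, the $\delta$-orders of $\alpha,\beta$ are those of $\alpha(\delta,0),\beta(\delta,0)$. So no divisor vanishes and the errors are $O(\delta)$.

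(c) Apply the theorem of Baur & Strassen (1983) to the program. Differentiation in $Y$ preserves $O(\varepsilon)$.

(d) The program remains valid at every point where a certain nonzero polynomial in $Y$ does not vanish. That polynomial is the product of the lowest $\varepsilon$-coefficients of the numerators and denominators of the nonzero gate values and errors. For generic $\xi\in\mathbb C^l$, the point $h+\delta\xi$ qualifies. Apply (b). ∎

Rule (d) lets us remove auxiliary indeterminates on which the output does not depend. Only (c) loses a constant factor.

### A.2 Multiples of the determinant

Fix block sizes $1\le n_c\le\tau$, and let $\mathcal S$ be the space of block-diagonal symmetric matrices $Y=\bigoplus_cY_c$ with these sizes. Let $\Delta_{c,i}$ be the $i$-th leading principal minor of $Y_c$. Gradients on $\mathcal S$ are defined by $dp=\operatorname{tr}(\nabla p\,dY)$.

The first part of the next lemma is a symmetric, block-diagonal version of Andrews & Forbes (2022, Proposition 3.5).

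**Lemma 2.** *Let $p$ be a nonzero polynomial on $\mathcal S$ divisible by $\det Y$.*

*(a) Over $\mathbb C$, there are a scalar $\lambda$ and a block-diagonal matrix $G$, both over $\mathbb C(\delta)$, such that*
$$\lambda\,p(GYG^{\mathsf T})=q(Y)+O(\delta),\qquad q=\prod_{c,i}\Delta_{c,i}^{e_{c,i}},\quad e_{c,i}\ge0,\quad e_{c,n_c}\ge1.$$

*(b) Over any field of characteristic zero, $\det\nabla p$ is a nonzero polynomial.*

*Proof.* (a) The group $\prod_c\mathrm{GL}_{n_c}$ acts by congruence on the projective space of polynomials of degree at most $\deg p$. The orbit closure of $[p]$ consists of multiples of $\det Y$. A connected solvable group acting on a nonempty projective variety has a fixed point (Borel, 1991, Theorem 10.4). So this closure contains a point $[q]$ fixed by all invertible lower-triangular matrices.

Unit triangular matrices have no nontrivial algebraic characters, so they fix $q$ itself. By the $LDL^{\mathsf T}$ factorization, $q(Y)=q(D)$, where $D$ is diagonal with entries $\Delta_{c,i}/\Delta_{c,i-1}$. Since diagonal scalings fix $[q]$, the polynomial $q(D)$ is a monomial in these entries. Thus $q$ is a constant times a product of integer powers of the $\Delta_{c,i}$. These are distinct irreducible polynomials and $\det Y$ divides $q$, which gives the conditions on the exponents.

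A point in the closure of the image of a morphism is the limit of the image of a Laurent-series curve (Bürgisser et al., 1997, Chapter 20). Apply this to $(\lambda,G)\mapsto\lambda\,p(GYG^{\mathsf T})$ and truncate the series.

(b) Embed in $\mathbb C$ the field generated by the coefficients of $p$. By (a),
$$\lambda\,G^{\mathsf T}\,\nabla p(GYG^{\mathsf T})\,G=\nabla q(Y)+O(\delta).$$
The matrix $\nabla q(I)$ is diagonal with entries $\sum_{j\ge i}e_{c,j}\ge1$. So $\det\nabla p$ cannot vanish identically. ∎

MATRIX PRODUCTS. If $r$ independent products of square matrices of sizes $n_c$ can be approximated with $t\ge r$ multiplications, then

$$\sum_c n_c^\omega\le2t.\tag{2}$$

To see this, expand the program about a generic complex point. The quadratic parts of its outputs are combinations of $t$ products of linear forms (Strassen, 1973), so the direct sum of the products has border rank at most $2t$. The asymptotic sum inequality (Schönhage, 1981) states that $\sum_c n_c^\omega\le R$ whenever this border rank is at most $R$ and $R>r$.

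A *batch operation* performs, for each $c$, one product or one symmetric inversion of matrices with dimensions at most $n_c$. Let $\kappa$ be its cost. The next lemma adapts the lower bound of Andrews (2022).

**Lemma 3.** *Let $u$ be a tuple in $K$, let $H\in\mathcal S$ have entries in $K$, and let $W\in\mathcal S$ be indeterminate. Suppose that $P\in K[W]$ is a nonzero multiple of $\det(W+H)$, with $L(P\mid u,W)\le s$ and $s\ge\sum_c n_c^2$. Then $\sum_c n_c^\omega=O(s)$. Moreover $\kappa=O(s)$ for multiplications, and $\kappa\le\tau^{o(1)}\sum_c n_c^\omega$ for flops.*

*Proof.* The bound on $\kappa$ in flops follows from fast multiplication, block inversion and Lemma 1(d). For the rest we count multiplications.

Consider $u$, the entries of $H$, the coefficients of $P$, and the coefficients of the numerators and denominators of all gate values and errors. These elements and the inverses of the nonzero ones generate a finitely generated $\mathbb C$-algebra. By the Nullstellensatz it has a homomorphism to $\mathbb C$. Applying it and shifting $W$ gives a nonzero multiple of $\det Y$ over $\mathbb C$, of cost at most $s$. Congruence by a constant matrix is free, so the polynomial $q$ of Lemma 2 has cost $O(s)$.

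In each block substitute $Y_c=\begin{bmatrix}C_c&\delta E_c\\\delta E_c^{\mathsf T}&I\end{bmatrix}$, where $C_c$ has size $k=\lfloor n_c/2\rfloor$. Then
$$\Delta_{c,k+j}=\det C_c\cdot\Big(1-\delta^2\sum_{i\le j}(E_c^{\mathsf T}C_c^{-1}E_c)_{ii}+O(\delta^4)\Big).$$
Therefore
$$\delta^{-2}\big(1-q/q|_{E=0}\big)\to\sum_c\operatorname{tr}(D_cE_c^{\mathsf T}C_c^{-1}E_c),$$
where each $D_c$ is a constant positive diagonal matrix. The gradient in $E_c$ is $2C_c^{-1}E_cD_c$. At $E_c=[I\ 0]$ this gives all the $C_c^{-1}$ at cost $O(s)$.

Products follow from inverses. If
$$X=\begin{bmatrix}0&A&0\\A^{\mathsf T}&0&B\\0&B^{\mathsf T}&0\end{bmatrix},$$
then the upper right block of $(I-\delta X)^{-1}$ is $\delta^2AB+O(\delta^3)$. This gives products of size $\lfloor n_c/6\rfloor$. Cutting into a constant number of blocks gives products and inverses of full size, and sizes $n_c<6$ are handled directly. So $\kappa=O(s)$, and (2) completes the proof. ∎

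### A.3 Doubling

**Lemma 4.** *Under the hypotheses of Lemma 3, put $M=W+H$ and $\sigma=((M_c^{-1})_{11})_c$. Then*
$$L(M,\det M\mid u,W,\sigma)=O((s+\kappa)\lg\tau).$$

*Proof.* Split each block after its first $\min(k,n_c)$ coordinates. All matrices below are direct sums over $c$, and some summands may be empty. Write
$$M=\begin{bmatrix}A&B\\B^{\mathsf T}&C\end{bmatrix},\qquad X=C^{-1}B^{\mathsf T},\qquad S_k=A-BC^{-1}B^{\mathsf T}.$$
The entries of $M$ are algebraically independent over $K$, so its principal submatrices and Schur complements are invertible. The blocks of $S_1$ are the reciprocals of the entries of $\sigma$, and $S_k=M$ for $k\ge\tau$. To obtain $M$, it therefore suffices to prove
$$L(S_{2k}\mid u,W,S_k)=O(s+\kappa).$$

LEADING FORM. Let $Y$ be a new symmetric indeterminate with the shape of $A$. Regard $P$ as a polynomial in $M$, and substitute $A=Y+BC^{-1}B^{\mathsf T}$. The result $R(Y;B,C)$ is nonzero, polynomial in $Y$ and $B$, and divisible by $\det Y$.

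Let $p(Y)$ be the nonzero homogeneous part of $R$ of lowest degree $\mu$ in $Y$. Its coefficients lie in $K(B,C)$. Since $\det Y$ is homogeneous, it divides $p$. By Lemma 2(b), $\nabla p(Y)$ is invertible as a matrix of rational functions. It remains so after any translation of $Y$.

Let $E$ be a new indeterminate with the shape of $B$. For any symmetric $\Theta$ with the shape of $A$, computing the perturbed Schur complement gives

$$P\left(W+\begin{bmatrix}\Theta-S_k&\delta E\\\delta E^{\mathsf T}&0\end{bmatrix}\right)=R\big(\Theta-\delta(EX+X^{\mathsf T}E^{\mathsf T})-\delta^2EC^{-1}E^{\mathsf T};\ B+\delta E,\ C\big).\tag{3}$$

The argument on the left is formed from $W,S_k,\Theta,E$ alone, without knowledge of $H$.

FIRST ORDER. Take $\Theta=\delta Y$ in (3), divide by $\delta^\mu$, and let $\delta\to0$. The limit is $q_1=p(Y-EX-X^{\mathsf T}E^{\mathsf T})$. By Lemma 1, $q_1$ and its gradients cost $O(s)$ given $(u,W,S_k,Y,E)$. The chain rule gives

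$$\nabla_Eq_1=-2\,(\nabla_Yq_1)\,X^{\mathsf T}.\tag{4}$$

Since $\nabla_Yq_1$ is invertible, two batch operations yield $X$.

SECOND ORDER. Knowing $X$, we can form $\Theta=\delta(EX+X^{\mathsf T}E^{\mathsf T})+\delta^2Y$. Divide (3) by $\delta^{2\mu}$ and let $\delta\to0$. The limit is $q_2=p(Y-EC^{-1}E^{\mathsf T})$, of cost $O(s+\kappa)$, and

$$\nabla_Eq_2=-2\,(\nabla_Yq_2)\,EC^{-1}.\tag{5}$$

This yields $EC^{-1}$. By Lemma 1(d) we may remove $Y$ and replace $E$ by the matrix with ones on its main diagonal and zeros elsewhere. We obtain the first $k$ rows of each $C_c^{-1}$, or all of them if there are fewer.

ASSEMBLY. We have

$$M^{-1}=\begin{bmatrix}S_k^{-1}&-S_k^{-1}X^{\mathsf T}\\-XS_k^{-1}&C^{-1}+XS_k^{-1}X^{\mathsf T}\end{bmatrix}.\tag{6}$$

So $O(1)$ batch operations give the leading submatrix of size $\min(2k,n_c)$ of each $M_c^{-1}$. Its inverse is the corresponding block of $S_{2k}$. This proves the claim, and Lemma 1(a) adds the costs of the $\lceil\log_2\tau\rceil$ rounds.

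DETERMINANT. Once $M$ is known, replace each block of size greater than one by the direct sum of its leading half and the Schur complement of that half. This preserves the determinant. It takes $O(1)$ batch operations, because the pieces descending from $M_c$ together have size $n_c$. After $\lceil\log_2\tau\rceil$ repetitions the matrix is diagonal, and we multiply its entries. ∎

### A.4 Proof of Theorem 1

DENOMINATORS. Some path of the solver is followed, and is correct, on a set of positive measure. By analyticity this path is a straight-line program computing $d$ in $F(W,b)$.

Along it we maintain a *clearing polynomial* $P$, whose product with every value computed so far is a polynomial. Start with $P=1$. Replace $P$ by $P^2$ after a multiplication, and by $P^2v$ after a division by $v$. Linear operations need no change. The final $P\in F[W,b]$ is nonzero and costs $O(s)$.

Since $Pd$ is polynomial, so is $P^2\,\partial d/\partial b=-P^2M^{-1}$. Taking determinants shows that $\det M$ divides $P^{2N}$. Fixing $b$ at a generic constant gives a nonzero multiple $P_0\in F[W]$ of $\det M$, of cost $O(s)$. Two evaluations of $d$ also give
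$$\varphi_0=b^{\mathsf T}\big(d(W,0)-d(W,b)\big)=b^{\mathsf T}M^{-1}b.$$

LOCAL STRUCTURE. Let $\mathcal A_0\subseteq F^n$ be the column space of $Z$. It is defined by the linearized equations $\delta X_v=\partial\Phi_v\,\delta X_{\mathrm{pa}(v)}$, each of which involves a single bag.

As in Srinivasan & Todorov (2021), consider the Lagrangian
$$\mathcal L=\sum_v\ell_v+\sum_{v\text{ non-input}}\lambda_v^{\mathsf T}(\Phi_v-X_v).$$
We have $f(x)=\mathcal L(y(x),\lambda)$ for every $\lambda$. At the reverse-mode multipliers, $\partial_y\mathcal L$ vanishes on the non-inputs, while the inputs are linear in $x$. Hence $H=Z^{\mathsf T}QZ$, where $Q=\partial_y^2\mathcal L$ is supported on $\Pi$.

For a subspace $\mathcal A\subseteq\mathcal A_0$ with basis matrix $Z_{\mathcal A}$ over $F$, define
$$M_{\mathcal A}=Z_{\mathcal A}^{\mathsf T}(Q+W)Z_{\mathcal A},\qquad D_{\mathcal A}=\det M_{\mathcal A},\qquad\Sigma_{\mathcal A}=Z_{\mathcal A}M_{\mathcal A}^{-1}Z_{\mathcal A}^{\mathsf T}.$$
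The polynomial $D_{\mathcal A}$ is defined up to a factor in $F^\times$, and we write $\doteq$ for equality up to such a factor. Thus $D_{\mathcal A_0}\doteq\det M$ and $D_{\{0\}}=1$.

CLAMPING. Fix a coordinate $i$, and let $\mathcal A'=\mathcal A\cap\{y_i=0\}$. If $\mathcal A'=\mathcal A$, then $M_{\mathcal A}$ does not involve $W_{ii}$. Otherwise take a basis consisting of one vector with $y_i=1$ followed by a basis of $\mathcal A'$. Then $W_{ii}$ occurs only in the corner entry of $M_{\mathcal A}$.

In both cases the leading coefficient of $D_{\mathcal A}$ in $W_{ii}$ is $D_{\mathcal A'}$, which shows inductively that $D_{\mathcal A}\ne0$. Also $\Sigma_{\mathcal A}\to\Sigma_{\mathcal A'}$ as $W_{ii}\to\infty$. By Lemma 1(b) with $W_{ii}=1/\delta$, taking such a leading coefficient or limit adds at most one operation to a program.

DISSECTION. In each round, delete a centroid bag from every remaining component of the tree. After at most $\lg m$ rounds no bag is left. Let $R_j$ be the union of the bags deleted in the first $j$ rounds, and let
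$$\mathcal A_j=\{y\in\mathcal A_0: y_i=0\text{ for all }i\in R_j\}.$$
Leading coefficients are multiplicative, and $|R_j|\le n\le s$. So clamping the coordinates of $R_j$ one at a time in $P_0$ and $\varphi_0$ gives, at cost $O(s)$,

- a nonzero multiple $P_j$ of $D_{\mathcal A_j}$;
- the function $\varphi_j=\hat b^{\mathsf T}\Sigma_{\mathcal A_j}\hat b$, where $\hat b$ is $b$ padded with zeros.

Fix $j$, and let $c$ index the remaining components. Let $J_c$ be the union of the bags of component $c$, minus $R_j$. By the subtree property the sets $J_c$ are disjoint, and each bag meets at most one of them. Consequently, zeroing a vector of $\mathcal A_j$ outside $J_c$ preserves all the linearized equations. It follows that
$$\mathcal A_j=\bigoplus_c\mathcal B_c,\qquad\mathcal B_c=\{y\in\mathcal A_0:\operatorname{supp}y\subseteq J_c\},$$
and the summands are orthogonal for $Q+W$.

Among the coordinates in the centroid bag of $c$, choose a maximal set $I_c$ that is linearly independent as a set of functionals on $\mathcal B_c$. Then $I_c\subseteq J_c$. Let $\mathcal B_c'$ be the subspace of $\mathcal B_c$ on which these coordinates vanish. By maximality the whole bag vanishes on $\mathcal B'_c$, so $\mathcal A_{j+1}=\bigoplus_c\mathcal B_c'$.

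Take a basis of $\mathcal B_c$ consisting of vectors dual to $I_c$ followed by a basis of $\mathcal B_c'$. The submatrix $W_c=W_{I_cI_c}$ occurs in $M_{\mathcal B_c}$ only as a summand of the leading block, and the other $W_{c'}$ do not occur. The Schur complement onto the leading block is therefore
$$V_c=W_c+H_c,$$
where $H_c$ has entries in the field $K$ generated over $F$ by the entries of $W$ outside all the $W_{c'}$. Moreover,

$$D_{\mathcal A_j}\doteq D_{\mathcal A_{j+1}}\prod_c\det V_c,\qquad D_{\mathcal A_{j+1}}\in K^\times,\qquad(\Sigma_{\mathcal A_j})_{I_cI_c}=V_c^{-1}.\tag{7}$$

So $P_j$ is a nonzero multiple of $\prod_c\det V_c$ in $K[(W_c)_c]$. We discard the components with $I_c$ empty.

STARTING VALUES. Let $i_c$ be the first index of $I_c$. Put $\zeta=\Sigma_{\mathcal A_j}\hat b$ and $\sigma_c=(V_c^{-1})_{11}$. The matrix $\Sigma_{\mathcal A_j}$ has no entries between different sets $J_c$, and its derivative in $W_{ii}$ is $-\Sigma_{\mathcal A_j}e_ie_i^{\mathsf T}\Sigma_{\mathcal A_j}$. Hence
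$$\frac{\partial\varphi_j}{\partial W_{i_ci_c}}=-\zeta_{i_c}^2,\qquad\frac{\partial}{\partial W_{i_ci_c}}\sum_{c'}\zeta_{i_{c'}}^2=-2\,\zeta_{i_c}^2\,\sigma_c.$$
The column $\Sigma_{\mathcal A_j}e_{i_c}$ is nonzero because $\sigma_c\neq0$. It lies in the column space of $Z$, so its input part is nonzero too. Therefore $\zeta_{i_c}\ne0$. Two gradients and one division per component thus give all the $\sigma_c$ at cost $O(s)$.

CONCLUSION. Since $\sum_c|I_c|^2\le|\Pi|\le s$, Lemma 4 applies and gives $\prod_c\det V_c$ at cost $O((s+\kappa)\lg\tau)$. Also $\sum_c|I_c|=\dim\mathcal A_j-\dim\mathcal A_{j+1}\le N$. By Lemma 3, $\kappa$ satisfies the stated bound for flops, and is absorbed into $s$ for multiplications.

Multiply the results of all rounds. By (7) the product telescopes to $\gamma\det M$ for some $\gamma\in F^\times$. Taking successive leading coefficients of $\det M$ in $W_{11},\dots,W_{NN}$ gives $1$. So clamping the inputs in a second copy of the program gives $\gamma$, and division proves item 1.

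The derivative of $\log\det M$ in $W_{ij}$ is $\Sigma_{ii}$ for $i=j$ and $2\Sigma_{ij}$ otherwise. Lemma 1(c) therefore gives item 2.

Finally, set $W_{ii}=1/\delta$ on the inputs and all other entries of $W$ to zero. The input block of $\Sigma$ becomes $\delta I-\delta^2H+O(\delta^3)$, and $d(W,0)=-\delta g+O(\delta^2)$. Lemma 1(b) and (d) give item 3. ∎

## B. Inexact steps

We prove Theorem 2 by supplying the two inputs of Lemma 4: a multiple of the determinant and a starting value. The passage from a test to a multiple is classical; compare Bürgisser (2004, Lemma 1.1).

A MULTIPLE OF THE DETERMINANT. Use $(z,M)$ as coordinates on $\Omega$. After a small perturbation, $\Omega$ contains a point $(z_0,M_0)$ with $M_0\succeq0$ and kernel spanned by a unit vector $v_0$. Fix $b=v_0-g(z_0)$. Choose a neighbourhood $U_0\times\mathcal N\subseteq\Omega$ of this point so small that

$$|v^{\mathsf T}(g(z)+b)|>\eta\,\|g(z)+b\|\tag{8}$$

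for every $z\in U_0$ and every unit null vector $v$ of a matrix in $\mathcal N$.

Let $\Gamma$ be the set of singular positive semidefinite matrices in $\mathcal N$. Near $M_0$ it is the graph of a rational function, obtained by solving $\det M=0$ for one diagonal entry. Since $\det M$ is irreducible, every polynomial vanishing on $\Gamma$ is a multiple of it.

Consider the nodes of the tree reached by some admissible input with this $b$. To each, attach its clearing polynomial $P$, built as in Appendix A.4 with the tape entries treated as variables. At a test of a value $w$, attach $Pw$ as well. This gives finitely many polynomials in $W$ with analytic coefficients, each of cost $O(s)$. The clearing polynomial of a node is nonzero at every input that reaches it.

Fix $z\in U_0$, and suppose that none of these polynomials specializes at $z$ to a nonzero multiple of $\det M$. Then there is $M_1\in\Gamma$ at which none of the nonzero specializations vanishes. Near $M_1$ all the polynomials have constant sign, so all admissible inputs follow one path.

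- In case 1 this is impossible, since both positive definite and indefinite matrices occur near $M_1$.
- In case 2 the output has a finite limit $d_1$ as $M\to M_1$ through positive definite matrices. Then $\|M_1d_1+g+b\|\le\eta\|g+b\|$. Pairing with a unit null vector of $M_1$ contradicts (8).

So one of the polynomials is a nonzero multiple of $\det(W+H(z))$ for a set of $z$ of positive measure. In a graded monomial order, $\det(W+H)$ has a constant leading coefficient. Division by it therefore commutes with specializing $z$, and leaves a remainder with analytic coefficients. These vanish on a set of positive measure, and hence identically. We have found a nonzero multiple of $\det(W+H)$ in $F[W]$, of cost $O(s)$.

A STARTING VALUE. Take as indeterminates a scalar $t$, a vector $w$ of length $N-1$, and the trailing $(N-1)\times(N-1)$ block of $W$. Put $v=(1,w)$, and define the first row and column of $W$ by
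$$(W+H)v=te_1.$$
They are computed from $Hv$ at total cost $h+O(N^2)$.

Conversely, $t$ and $w$ are rational functions of $W$ over $F$, because $v=tM^{-1}e_1$ and $v_1=1$. The $N(N+1)/2$ entries of $W$ therefore generate a field of that same transcendence degree over $F$, and so are algebraically independent. Moreover $(M^{-1})_{11}=1/t$.

Lemma 4 now gives $M$, and hence $H=M-W$, at cost $O((s+\kappa)\lg N+h)$. Lemma 1(d) removes the indeterminates, and Lemma 3 bounds $\kappa$. ∎
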